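# The Best Bidding Order for Revised RAP Auction: Nearly Matching Bounds for Small ε

Claude

*Autonomous unpublished manuscript*

***Abstract*— Revised RAP Auction, due to Bangla and Castañón, allocates $N$ divisible resources to $M$ tasks with convex costs and lets the resources bid in any order. Its published bound is $O(N^3M^2K)$ iterations, where $K=p_{\max}c_{\max}/\epsilon$. We ask how far a good order can lower this bound when the auction starts from zero flow with $\epsilon$ fixed. For $N,M\ge 8$ and $K\ge\max\{7200,\min(N,M)^2\}$, we construct an instance with strictly convex, differentiable costs on which every order needs $\Omega(NMK)$ iterations. We also give a centralized order which, under a natural rule for equal bids, attains $NMK$ up to logarithmic factors on every instance.**

## I. INTRODUCTION

In the nonlinear Resource Allocation Problem (RAP), sources divide their supplies among tasks, and the cost of a task is a convex function of the weighted amount it receives. The model covers search planning and sensor management, among other applications. RAP Auction [1] solves it approximately through bids and falling prices.

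Because the arcs have gains, a small surplus can circulate for a long time. Tseng and Bertsekas [3] handle this by finding the cycles explicitly. Bangla and Castañón [2] instead let each bidder refresh its standing bids, and state a bound of $O(N^3M^2K)$ iterations for the resulting Revised RAP Auction. Their method leaves the bidding order free. This family of auctions is developed further in [4].

In networks without gains, order is known to matter. The sweep implementation of $\epsilon$-relaxation exploits an acyclic admissible graph [5], and tight examples are known for particular push-relabel rules [6] and for a matching auction [7]. In RAP the admissible graph can have cycles. We know of no earlier lower bound for Revised RAP Auction that covers all orders, and of no analysis of its best order.

In this paper, we prove two results for runs from zero flow, in exact arithmetic and with $\epsilon$ fixed. Let $m=\min(N,M)$.

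1) For $N,M\ge8$ and $K\ge7200$, some instance forces $\Omega(K\max(N,M)\min(m,\sqrt K))$ iterations under every order and every resolution of ties. This is $\Omega(NMK)$ when $K\ge m^2$. Only one source has surplus during the iterations that we count.
2) For $K\ge2$, a centralized order finishes on every instance in $O(NMK\log K\log^2(2m))$ iterations. When $N>M$, we assume that a sink holding equal bids finishes reversing one before it starts on another.

For $N=M$ and small $\epsilon$, the factor $N^5$ of [2] therefore becomes $N^2$, up to logarithms, and no order reduces it further. Both results concern this auction, and not other methods for convex flows with gains such as [10]. The second uses the path cover construction of Haeupler, Jiang and Saranurak [8].

Section II states the problem and section III recalls the algorithm. Section IV proves the lower bound and section V the upper bound. Section VI concludes.

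## II. PROBLEM FORMULATION

Let $(W,T,E)$ be a bipartite graph with $N$ sources and $M$ sinks. Source $i$ has supply $s_i$, arc $(i,j)$ has gain $c_{ij}>0$, and sink $j$ has a non-increasing convex cost $f_j$. The problem is

$$\min_{\mathbf x\ge0}\ \sum_{j\in T} f_j\Big(\sum_i c_{ij}x_{ij}\Big)\quad\text{subject to}\quad \sum_j x_{ij}=s_i\ \ \forall\, i\in W .$$

We use the following notation:

- $p_j\ge0$ is the price of sink $j$. It starts at $-f_j^+(0)$, which we assume finite.
- $\Theta_j(p)$ is the demand of $j$ at price $p$, i.e., the load at which the slope of $f_j$ is $-p$.
- $c_{ij}p_j$ is the *value* of $j$ to $i$, and $\mu_i=\max_j c_{ij}p_j$.
- The *surplus* of $i$ is $s_i-\sum_jx_{ij}$.
- $p_{\max}$ is the largest initial price, $c_{\max}$ is the largest gain, and $K\ge2$ is an upper bound on $p_{\max}c_{\max}/\epsilon$.

We scale the costs so that $\epsilon=1$.

## III. REVISED RAP AUCTION

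The auction of [2] keeps a standing bid $b_{ij}\le p_j$ on each arc with positive flow. We start it from $\mathbf x=0$. While some source has surplus, the *bidding order* selects one such source $i$ for the following iteration.

1) **Bid.** Source $i$ chooses a sink $j$ of highest value and sets $b_{ij}=(v-1)/c_{ij}$, where $v$ is its highest value among the other sinks.
2) **Update.** It sets $b_{ik}=(\mu_i-1)/c_{ik}$ for each of its other standing bids.
3) **Allocation.** Sink $j$ absorbs the surplus of $i$, and $p_j$ falls along the demand curve. When $p_j$ reaches the standing bid of another source, the sink returns that source's flow in exchange for the flow of $i$. This *reversal* may be partial or complete. The iteration ends when $i$ is exhausted or its own bid is reached.

A source with one arc bids the lowest possible price. Such a bid, like a non-positive bid, is never reversed and leaves no surplus. Prices never rise, and $\epsilon$-complementary slackness holds throughout [2, Lemma 1]:

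$$x_{ij}>0\ \Longrightarrow\ c_{ij}p_j\ge\mu_i-1. \tag{1}$$

We do not use the complexity analysis of [2].

## IV. A LOWER BOUND FOR EVERY ORDER

Our instance is a ring. One small surplus travels forward around it, while one price cut, slightly larger than $1$, travels backward. At one place the cut must wait for $\Omega(\max(N,M))$ circuits of the surplus.

The obstacle is that the gains amplify the cut, so that on a fixed ring this pattern soon breaks down. We therefore place a spare sink in each link. Just before the cut becomes too large, a spare sink enters the ring and shrinks it.

### A. The network

Fix integers $n\ge2$ and $a,a'\ge1$ with $\min(a,a')=1$, and a real $\Lambda\ge600n^2$. The arcs are as follows, with $k$ taken modulo $n$.

| Source | Home sinks (gain 1) | Forward sinks (gain) |
|---|---|---|
| $A_k$, $0\le k<n$ | $u_k,\ u'_k$ | $w_{k-1}$ $(2)$ |
| $B_k$, $1\le k<n$ | $w_k$ | $u_k$ $(\gamma_k/2)$, $u'_k$ $(\gamma'_k/2)$ |
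| $B_0$ | $w_0$ | $r_1,\dots,r_{a'}$ $(2)$ |
| $C_1,\dots,C_a$ | $r_1,\dots,r_{a'}$ | $u'_0$ $(\gamma_0/4)$ |

The forward direction is $A_0,B_{n-1},A_{n-1},\dots,A_1,B_0,C,A_0$. The *level* of a source is its highest value among its forward sinks.

We define the gains together with a sequence $y_t$, whose terms will be the successive levels of $A_{t\bmod n}$. Put $e_0=6$, $e_k=2$ for $k\ge1$, and

$$y_0=\dots=y_{n-1}=\Lambda,\qquad y_n=\Lambda-1-\frac1\Lambda,\qquad \gamma_k=\frac{y_{k+1}+e_k}{\Lambda-1}\quad(0\le k<n).$$

For $t\ge n$ let

$$d_t=y_{t-n}-y_t,\qquad h_t=\Lambda\,\frac{d_t-1}{y_t-1}.$$

Let $t_0=n$. For $1\le k<n$, let $t_k$ be the first $t>t_{k-1}$ with $t\equiv k \pmod n$ and $h_t\ge\tau_k:=\frac15-\frac{k}{10n}$. Set

$$\theta_k=y_{t_k}+\frac1\Lambda\quad(k\ge0),\qquad \gamma'_k=\gamma_k\,\frac{y_{t_k}+d_{t_k}-1}{y_{t_k}+2/\Lambda}\quad(k\ge1).$$

The sequence continues by

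$$y_{t+1}=\Gamma_t\,(y_t-1)-e_k,\qquad k=t\bmod n, \tag{2}$$

where $\Gamma_t=\gamma'_k$ if $k\ge1$ and $t\ge t_k$, and $\Gamma_t=\gamma_k$ otherwise. Equation (2) also holds for $t<n$. Write $\gamma'_k=(1+\delta_k)\gamma_k$.

*Lemma 1:* The indices $t_k$ exist, and $t_k-t_{k-1}\ge\Lambda/300$. For $n\le t\le t_{n-1}+1$,

$$\Lambda/2+1\le y_t\le\Lambda,\qquad 1+1/\Lambda\le d_t<6/5 .$$

Moreover $1/20\le\Lambda\delta_k\le1/5$, and $h_t<\Lambda\delta_k$ for $t_k<t\le t_{n-1}$.

*Proof:* Call $(t_{k-1},t_k]$ stage $k$. We prove the displayed bounds, together with $h_t<1/5$, by induction. They hold at $t=n$, where $h_n\le2/\Lambda$. Suppose they hold up to $t$.

For each $t_k\le t$ with $k\ge1$,

$$\Lambda\delta_k=\frac{h_{t_k}(y_{t_k}-1)-2}{y_{t_k}+2/\Lambda}\in\Big[h_{t_k}-\frac5\Lambda,\ h_{t_k}\Big]. \tag{3}$$

Hence $1+2/\Lambda\le\Gamma_t\le1+8/\Lambda$. From (2),

$$d_{t+1}=\begin{cases}\gamma'_k(1+2/\Lambda)& t=t_k,\ k\ge1,\\ \Gamma_td_t&\text{otherwise.}\end{cases} \tag{4}$$

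At the $q$th index of a stage, $d$ is thus at least $1+2q/\Lambda$. So no stage has yet lasted more than $\Lambda/10$ indices. Since $1+1/\Lambda\le d_{t+1}<2$, we get

$$\Lambda\ge y_{t+1}\ge\Lambda-2(\Lambda/10+2)\ge\Lambda/2+1 .$$

In the first case of (4), $h_{t+1}\le22/\Lambda$. In the second, $y_t-y_{t+1}\le7$ gives

$$h_{t+1}-h_t=\frac{\Lambda(d_{t+1}-d_t)+h_t(y_t-y_{t+1})}{y_{t+1}-1}\le\frac{22}\Lambda .$$

So $h$ starts each stage at no more than $30/\Lambda$ and rises by at most $30/\Lambda$ per index. In stage $k$ it is compared with $\tau_k$ once every $n$ indices. Throughout that stage, therefore,

$$h<\tau_k+\frac{30n}\Lambda\le\tau_k+\frac1{20n}<\frac15. \tag{5}$$

This gives $d_{t+1}<6/5$ and completes the induction.

Every stage is thus finite. It has at least $\Lambda/300$ indices because $\tau_k>1/10$. The bounds on $\delta_k$ follow from (3). In the stages after $k$, (5) gives $h_t<\tau_k-1/(20n)<\Lambda\delta_k$. ■

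For $k\ge1$, the definition of $\gamma'_k$ and lemma 1 yield

$$\gamma'_k\theta_k<\gamma_k(y_{t_k-n}-1), \tag{6}$$
$$\gamma_k(\theta_k-1)<\gamma'_k(y_{t_k}-1), \tag{7}$$
$$\gamma_k(y_t+d_t-2)<\gamma'_k(y_t-1)\qquad(t_k<t\le t_{n-1}). \tag{8}$$

### B. The motion of an infinitesimal surplus

We first study a process without flows, which we call a *walk*. One source holds a token. In a step, it performs the bid and the update of section III. The price of the chosen sink then falls to the highest standing bid there, and the owner of that bid takes the token. Bids are never removed, and ties are resolved arbitrarily.

In the *reference state*, $A_0$ holds the token and the prices are

$$p^*(u_0)=\Lambda-2,\qquad p^*(u'_0)=y_n-1,\qquad p^*(w_k)=\frac{y_{k+1}}2,\qquad p^*(r_l)=\frac{\Lambda+2}4,$$

$$p^*(u_k)=\Lambda-1,\qquad p^*(u'_k)=\theta_k\qquad(k\ge1).$$

The spare sinks $u'_1,\dots,u'_{n-1}$ have no bids. Each source has a bid equal to the price on each of its other home sinks. There are no bids on forward arcs.

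We call the bids by which $A_{t\bmod n}$, at level $y_t$, lowers its home prices *event $t$*. The reference state is regarded as the state just after event $n$, in which $u'_0$ fell from $\theta_0=\Lambda-1$.

*Lemma 2:* Every walk from the reference state passes through events $n+1,\dots,t_{n-1}$. Up to the end of the last event, all walks use the same sequence of sources and sinks, apart from the subscripts of $C$ and $r$. Their common number of steps is $S\ge naa'\Lambda/300$. A forward bid passes the token to the next source of the ring, and a home bid leaves it in place.

*Proof:* The *active* home of $A_k$ is $u_k$ if $k\ge1$ and event $t_k$ has not occurred. Otherwise it is $u'_k$. We show that the following hold just after each event $t$.

- (I1) Each $A_k$ has level $y=y_{t'}$, where $t'\le t$ is the last index congruent to $k$. The price of its active home and its bid there equal $y-1$. Its other home is either $u'_k$, at price $\theta_k\le y-1$, or $u_k$, at a price in $(y-1,\,y-4/5)$.
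- (I2) For $k\ge1$, $B_k$ strictly prefers the active home of $A_k$ to the other one.
- (I3) The home prices and home bids of each $B$ and $C$ are one below its level. For a source whose level fell in event $t$, this refers to the level before the fall.

They hold in the reference state, using (6). Assume them after event $t$, and let $k=t\bmod n$. We first ignore the standing bids on forward arcs, and then check that they are never highest.

*From one event to the next.* A source whose level has not changed bids forward. It passes the token on and leaves the bids on its active homes unchanged. Here all homes of $B$ and $C$ count as active.

If $k\ge1$, the level of $B_k$ has fallen by $d_{t+1}/2<3/5$. So $B_k$ still bids forward, and its update lowers its bid on $w_k$ to $y_{t+1}/2$. On the next circuit, the bid of $A_{k+1}$ lowers $p(w_k)$ to this number. One circuit later, $A_{k+1}$ receives the token at level $y_{t+1}$.

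If $k=0$, the level of the sources $C_l$ has fallen by $d_{t+1}/4$, and they too still bid forward. There are two cases.

- If $a'=1$, each circuit gives the token to one copy whose bid has not yet been lowered. The price of $r_1$ falls only after all $a$ copies have bid.
- If $a=1$, the source $C_1$ lowers all its home bids on the first circuit. On each of the next $a'$ circuits, $B_0$ chooses a sink $r_l$ that has not yet fallen, and lowers it.

In both cases the level of $B_0$ falls by $d_{t+1}/2$ in a single step. Then $B_0$ acts as $B_k$ did above, and $p(w_0)$ becomes $y_{t+1}/2$ by (2). Between the two events, the sources $C_l$ bid at least $aa'$ times.

*The next event.* Now let $k=(t+1)\bmod n$, $y=y_{t+1}$ and $d=d_{t+1}$. The active home of $A_k$ has price $y+d-1>y$.

1) If $t+1<t_k$, then $A_k$ bids for $u_k$ and lowers it to $y-1$.
2) If $t+1=t_k$, then $y+d-1>\theta_k>y$. So $A_k$ lowers $u_k$ to $\theta_k-1$, and then lowers $u'_k$ to $y-1$.
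3) If $t+1>t_k$, then $u_k$ is best and $u'_k$ is second best. So $A_k$ lowers $u_k$ to $y+d-2$, and then lowers $u'_k$ to $y-1$.

This restores (I1) and (I3). In the three cases, (I2) follows from (6), (7) and (8), respectively.

*Standing bids on forward arcs.* We measure these in units of value to their owners. The forward bid of $A_k$ at level $y$ is below $y-9/5$ by (I1), while its next level exceeds $y-6/5$. No other source chooses $w_{k-1}$.

The forward bids of a source $B$ or $C$ that last bid at level $v$ are at most $v-1$. Its level falls at most once before it bids again, and by less than $3/5$. The value of an inactive $u_k$ to $B_k$ is within $\gamma_k\delta_k\Lambda/2<1/5$ of the level of $B_k$. Hence every forward sink on which such a source has a bid keeps a value above $v-4/5$. No forward bid is reached.

*The count.* By lemma 1, $[n,t_{n-1})$ contains at least $(n-1)\Lambda/(300n)\ge\Lambda/600$ multiples of $n$. Each contributes at least $aa'$ bids by the sources $C_l$. Each of those bids is preceded by $2n$ bids of the other sources. ■

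### C. Supplies and costs

We now make every run from zero flow approach the reference state and then follow a walk. Give the sources

$$B_0,\ A_1,\ B_1,\ \dots,\ A_{n-1},\ B_{n-1},\ A_0$$

the *ranks* $1,\dots,2n$. The source of rank $q$ has supply $(4a)^{-q}$, and each $C_l$ has supply $a'/a$. Let $s_*=(4a)^{-2n}$.

We use small positive parameters $g_0\le s_*/2$, $\eta<5^{-2n}/\Lambda$ and $\sigma$. Constants in $O(\cdot)$ in lemmas 3 and 4 do not depend on $\eta$ or $\sigma$. Each sink is given three numbers:

| Sink | $P$ | $Q$ | $D$ |
|---|---|---|---|
| $r_l$ | $p^*+1+\eta$ | $p^*+\eta$ | $1$ |
| $w_k$, home of rank $q$ | $p^*+5/2$ | $p^*+5^q\eta$ | $(4a)^{-q}$ |
| $u_k$ ($k\ge1$), home of rank $q$ | $p^*+5$ | $p^*+5^q\eta$ | $(4a)^{-q}$ |
| $u_0$ | $y_n+4$ | $\Lambda-1$ | $(s_*-g_0)/2$ |
| $u'_0$ | $\theta_0$ | $\theta_0-1/2$ | $(s_*-g_0)/2$ |
| $u'_k$ ($k\ge1$) | $\theta_k$ | $\theta_k-1/2$ | set in lemma 4 |

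Its demand curve interpolates linearly between

$$\Theta(P)=0,\qquad \Theta(P-\eta/2)=\Big(1-\frac1{2a}\Big)D,\qquad \Theta(Q)=D,$$

and equals $D+\sigma(1/p-1/Q)$ for $0<p\le Q$. The cost $f(z)=-\int_0^z\Theta^{-1}$ is decreasing, strictly convex and continuously differentiable. The initial price is $P$.

*Lemma 3:* If $\sigma$ is small enough, every run from zero flow reaches a state with these properties:

- Only $A_0$ has surplus, and its surplus is $g_0-O(\sigma)$.
- The arcs with flow are those with bids in the reference state, and each carries at least $s_*/4$.
- All prices and bids are within $O(\eta)$ of their reference values.

*Proof:* Call a sink *filled* once every source that has it as a home has bid for it. We go through the possible bids. In doing so we verify that an unfilled sink has price at least $P-\eta/2$, and that no source bids for a filled sink or for $u'_1,\dots,u'_{n-1}$.

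*A ranked source that bids early.* Let $v$ be its reference level, and suppose that it has an unfilled forward sink other than a spare one. Up to an error of $\eta$, that sink and its best home have values $v+5$ and $v+4$ for a source $A_k$. For a source $B_k$ they have values at least $v+2$ and exactly $v+3/2$. So the source bids for an unfilled forward sink, and by (6) this is not a spare one.

Its supply adds at most $D/(2a)$ to the load. The load stays at most $(1-\frac1{2a})D$, even at $r_1$ with $a-1$ copies of $C$ present. The whole supply is therefore absorbed at a price of at least $P-\eta/2$. The bid has value at least $v+1/2-\eta$, so it is completely reversed when the sink is filled as described next.

*The sources $C_l$.* They value $u'_0$ at $p^*(r_1)+1$, so they prefer any unfilled $r_l$.

If $a'=1$, each copy bids $p^*(r_1)$ and is absorbed. The last one brings the load to $1$ and the price to $Q$.

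If $a=1$, each bid except the last lies in $[Q-\eta/2,Q]$. It is reached after the sink accepts between $1$ and $1+O(\sigma)$. The last bid is $p^*(r_1)$. It places the remaining supply, which is between $1-O(\sigma)$ and $1$, at a price in $[Q,Q+\eta]$.

*A source of rank $q<2n$ whose forward sinks, spare ones aside, are filled.* Its level lies in $[v,\,v+4\cdot5^{q-1}\eta]$ and is its second best value. It bids for its home $w_k$ or $u_k$, and its bid is below $Q=v-1+5^q\eta$. Its whole supply is absorbed, and the price becomes $Q$.

*The source $A_0$, once $w_{n-1}$ is filled.* Its level lies in $[y_n,\theta_0)$. It lowers $u_0$ to $\theta_0-1=\Lambda-2$, and then lowers $u'_0$ to $y_n-1+O(\eta)$. Each sink accepts $(s_*-g_0)/2+O(\sigma)$.

Whatever the order, homes are thus filled in order of rank, after the sinks $r_l$. A source bids early at most once per forward sink, and the next source due to fill a home always has surplus. So the last case is reached, and it produces the stated state. ■

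*Lemma 4:* The parameters can be chosen so that, in every run, the state of lemma 3 is followed by at least $S$ iterations in which exactly one source has surplus.

*Proof:* An *itinerary* lists the holder, the chosen sink and the receiver in each of $S$ steps. There are finitely many itineraries. Along a fixed one, prices and bids are continuous functions of their starting values, and the itinerary is a legal walk exactly when certain weak inequalities between these functions hold. An itinerary that is illegal at the reference state is therefore illegal near it.

Choose $\eta$ so small that every walk from a state of lemma 3 follows an itinerary of lemma 2, with prices within $1/4$ of those in that lemma.

Next define a *nominal surplus* along such an itinerary. It starts at $g_0$. A forward bid multiplies it by the gain of the arc used, which is at most $2$. A home bid leaves it unchanged, except that the first bid for $u'_k$, $k\ge1$, subtracts $D(u'_k)$. By lemma 2, these numbers do not depend on the itinerary.

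Put $\omega=1/(8S2^S)$ and $g_0=\omega s_*$. For $k=1,\dots,n-1$ in turn, let $G_k$ be the nominal surplus just before the first bid for $u'_k$, and set

$$D(u'_k)=(1-\omega)G_k .$$

The nominal surplus is then always positive. Its sum over all steps is at most $s_*/8$. Its sum over the steps after the first bid for $u'_k$ is at most $G_k/8<D(u'_k)$. So the nominal reversals never empty a home arc.

Finally, compare the auction with the walk by induction on the steps. The first bid for $u'_k$ lowers its price below $Q$ and absorbs $D(u'_k)+O(\sigma)$. Any other bid goes to a sink whose load is already at least $D-O(\sigma)$, and the price there stays above $1$. Such a bid absorbs only $O(\sigma)$. The true surplus thus differs from the nominal one by $O(\sigma)$.

For small $\sigma$, each forward bid therefore ends in a partial reversal of one highest bid, and each home bid leaves positive surplus with the bidder. Each iteration is then a step of a walk, and exactly one source has surplus after it. ■

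*Proposition 1:* Let $N,M\ge8$, $K\ge7200$ and $m=\min(N,M)$. There is an instance with at most $N$ sources, at most $M$ sinks, $O(N+M)$ arcs, gains in $[1/4,2]$, strictly convex and continuously differentiable costs, and $p_{\max}c_{\max}/\epsilon\le K$, with the following property. Every run of Revised RAP Auction from zero flow contains

$$\Omega\big(K\max(N,M)\min(m,\sqrt K)\big)$$

consecutive iterations in which exactly one source has surplus. For $K\ge m^2$ this is $\Omega(NMK)$.

*Proof:* Take $\Lambda=K/3$ and $n=\lfloor\min(m/4,\sqrt{K/1800})\rfloor\ge2$. Take $(a,a')=(N-2n,\,1)$ if $N\ge M$, and $(1,\,M-3n)$ otherwise. The network has $2n+a\le N$ sources and $3n+a'\le M$ sinks, and $aa'\ge\max(N,M)/4$. Also $p_{\max}c_{\max}=2(\Lambda+4)\le K$. Lemmas 2 and 4 give at least $nK\max(N,M)/3600$ iterations. ■

## V. A NEARLY OPTIMAL ORDER

We return to arbitrary instances. When $N>M$, we assume that among equal bids a sink first reverses the one that it has already begun to reverse. Put

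$$m=\min(N,M),\qquad L=\lceil\log_2(2m)\rceil,\qquad \ell=\frac1{3KL^2},\qquad \pi=\frac1{c_{\max}} .$$

Let $\nu_i$ be the value of $\mu_i$ at the start of the latest bid of $i$, or its initial value if $i$ has not bid. Then $\nu_i\ge\mu_i$, and $\nu_i$ never rises. Every standing bid that can be reached satisfies

$$c_{ij}b_{ij}\le\nu_i-1. \tag{9}$$

This has the following consequence.

**(F)** From the start of a bid by $i$ for $j$ until $p_j$ reaches the standing bid of $i$, the price $p_j$ falls by at least $\pi$.

The *slack graph* $H$ of a state has as nodes the sources with $\mu_i>1$ and the sinks with $p_j>0$. Its arcs are

- $i\to j$ for $(i,j)\in E$, of length $\ln\dfrac{\mu_i}{c_{ij}p_j}$;
- $j\to i$ for $x_{ij}>0$, of length $\ln\dfrac{c_{ij}p_j}{\mu_i-1}$.

All lengths are non-negative by (1). The next lemma is a quantitative counterpart of the acyclicity used in [5].

*Lemma 5:* In a run from zero flow, every directed cycle of $H$ has length at least $1/K$.

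*Proof:* Let the cycle be $j_1\to i_1\to j_2\to\dots\to i_q\to j_1$. Among the arcs $(i_k,j_k)$, let $(i_1,j_1)$ be the one whose flow most recently changed from zero to positive. Let $p'$ and $\mu'$ refer to the start of that iteration. Prices cancel around the cycle, so its length is

$$\sum_k\ln\left(\frac{c_{i_kj_k}\,p'_{j_k}}{c_{i_kj_{k+1}}\,p'_{j_{k+1}}}\cdot\frac{\mu_{i_k}}{\mu_{i_k}-1}\right).$$

For $k\ne1$, the arc $(i_k,j_k)$ already had flow. By (1), the first fraction is at least $1-1/\mu'_{i_k}\ge1-1/\mu_{i_k}$, so the term is non-negative.

For $k=1$, the sink $j_1$ was best for $i_1$, so the first fraction is at least $1$. That term is at least $1/\mu_{i_1}\ge1/K$. ■

Let $X$ consist of the sources of $H$ if $N\le M$, and of its sinks otherwise. Call a sequence of distinct nodes *short* if the distance in $H$ from each node to every later one is at most $\ell$.

The following lemma is the path cover construction of [8], specialized to graphs without short cycles. Ball growing in such graphs goes back to Seymour [9]. We include the proof because this case is brief.

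*Lemma 6:* There is a word over $X$, of length at most $3m$, which contains every short sequence in $X$ as a subsequence.

*Proof:* For each non-empty $Y\subseteq X$ we build such a word of length at most $|Y|(1+1/L)^{\lceil\log_2|Y|\rceil}$. This is at most $3|Y|$. The case $|Y|=1$ is immediate.

Otherwise pick $v\in Y$. By lemma 5, the out-ball and the in-ball of radius $L^2\ell=1/(3K)$ about $v$ share only $v$. One of them therefore contains at most $\lceil|Y|/2\rceil$ nodes of $Y$. We treat the out-ball. The other case follows by reversing all arcs and words.

Let $Y_q$ be the set of nodes of $Y$ within distance $q\ell$ from $v$. Since $(1+1/L)^{L^2}\ge2^L>m$, some $q<L^2$ has $|Y_{q+1}|\le(1+1/L)|Y_q|$. Write the word for $Y\setminus Y_q$, followed by the word for $Y_{q+1}$.

A short sequence lies in $Y\setminus Y_q$ until it first enters $Y_q$, and lies in $Y_{q+1}$ from then on. So it is a subsequence. With $\kappa=\lceil\log_2|Y|\rceil$, the length of the word is at most

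$$(|Y|-|Y_q|)(1+1/L)^{\kappa}+|Y_{q+1}|(1+1/L)^{\kappa-1}\le|Y|(1+1/L)^{\kappa}.\qquad■$$

Our order repeats the following procedure while any surplus remains.

**Sweep:**

1) Form $H$ and the word of lemma 6.
2) Let each source that now has surplus bid once.
3) Read the word from left to right.
   a) At a source, let it bid once if it has surplus.
   b) At a sink $j$, list the sources that have been reversed at $j$ since their latest bid, and let each bid once.

We measure progress by

$$\Psi=\sum_{j\in T}\ln\max(p_j,\pi)+\sum_{i\in W}\ln\max(\nu_i-1,\,1/K).$$

No term ever rises, and $\Psi$ falls by at most $(M+2N)\ln K$ in total.

Call a sweep *exceptional* if either of the following happens:

- one of its iterations leaves the chosen sink at a price below $\pi$;
- some $\nu_i$ passes from at least $1+1/K$ to less than $1+1/K$ during this sweep or the next.

Each price crosses $\pi$ at most once. A source that bids for a sink already below $\pi$ has $\mu_i<1$, so it never bids again. Hence at most $M+3N$ sweeps are exceptional.

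*Lemma 7:* If a sweep is neither exceptional nor the last, then $\Psi$ falls by more than $\ell/2$ during that sweep and the next.

*Proof:* Let $\Delta_i$ and $\Delta_j$ be the decreases of the terms of $\Psi$ over the two sweeps. Suppose that their sum $\Delta$ is at most $\ell/2$. A superscript $0$ refers to the start of the first sweep, and $H$ is the graph formed then.

A price fall of $\pi$ that ends at or above $\pi$ would give $\Delta_j\ge1/K$. By (F), every bid in the sweep therefore exhausts its bidder, and every arc reversed in the sweep had flow at its start.

*The arcs used are short.* Suppose $i$ is reversed at $j$ during the sweep. Then $b_{ij}\ge\pi$, so $\nu_i>1$ by (9). When $i$ last bid for $j$, that sink had value at least $\nu_i$. Hence $c_{ij}>1/p_{\max}$, and (9) gives $\nu_i-1\ge1/K$. As the sweep is not exceptional, this inequality holds through both sweeps.

Source $i$ bids again before the second sweep ends. So $\nu_i^0-1$, $\mu_i^0-1$, and $\mu_i-1$ at any bid of $i$ in the first sweep are all within a factor $e^{\Delta_i}$ of one another. In particular $i$ is a node of $H$. At the reversal,

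$$c_{ij}p_j^0\le e^{\Delta_j}c_{ij}b_{ij}\le e^{\Delta_j}(\nu_i^0-1)\le e^{\Delta_j+\Delta_i}(\mu_i^0-1).$$

Thus $j\to i$ has length at most $\Delta_j+\Delta_i$. If $i$ bids for $j'$ in the sweep, with best value $\mu_i$, then

$$\frac{\mu_i^0}{c_{ij'}p^0_{j'}}\le\frac{\mu_i^0}{\mu_i}\le\frac{\mu_i^0-1}{\mu_i-1}\le e^{\Delta_i}.$$

Thus $i\to j'$ has length at most $\Delta_i$. Any simple path or cycle made of these arcs has length at most $2\Delta\le\ell$.

*No surplus survives.* Since the sweep is not the last, it contains a reversal after which the reversed source does not bid in the sweep. Each bid in step 3 is made by a source that has been reversed in this sweep since its previous bid. Tracing back from the surviving reversal gives

$$j_1\to i_1\to j_2\to\dots\to j_q\to i_q .$$

Here $i_k$ is reversed at $j_k$, the first reversal occurs in step 2, and the next bid of $i_k$ causes reversal $k+1$.

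A repeated node would give a cycle of length at most $\ell<1/K$, contrary to lemma 5. So this is a simple path of length at most $\ell$. By lemma 6, its $q$ nodes in $X$ occur in the word at positions $\lambda_1<\dots<\lambda_q$.

Reversal 1 occurs before position $\lambda_1$ is read. If reversal $k$ occurs before $\lambda_k$ is read, then step 3 makes $i_k$ bid no later than at $\lambda_k$. By induction, $i_q$ bids after its reversal and within the sweep, which is a contradiction. ■

*Proposition 2:* Let $K\ge\max(2,\,p_{\max}c_{\max}/\epsilon)$. If $N>M$, assume the above rule for equal bids. Started from zero flow and run in sweeps, Revised RAP Auction terminates in $O(NMK\log K\log^2(2m))$ iterations.

*Proof:* By lemma 7, the number of sweeps is at most

$$1+M+3N+\frac{4(M+2N)\ln K}{\ell}=O\big((N+M)KL^2\log K\big).$$

If $N\le M$, each sweep has at most $4m$ bids.

Suppose $N>M$. Set aside each source's first bid, each bid that follows a non-exhausting bid of the same source, and each bid whose source has been completely reversed at some sink since its previous bid. By (F), the whole run has at most $N+MK+NMK$ such bids.

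Any other bid is made by a source that has only been partially reversed since its previous bid. A partially reversed bid stays first in line at its sink until it is completely reversed or its owner bids. So each sink accounts for at most one such source at any moment. This leaves at most $M$ bids in step 2 and one per letter in step 3, again at most $4m$ per sweep.

The bound follows from $m(N+M)\le2NM$. ■

## VI. CONCLUSIONS

For $N,M\ge8$ and $K\ge\max\{7200,\min(N,M)^2\}$, the best bidding order for Revised RAP Auction from zero flow takes $NMK$ iterations in the worst case, up to a factor $O(\log K\log^2\min(N,M))$. In the lower bound each bid uses surplus left by the bid before it, so those bids cannot be made concurrently.

The hard instances use supplies of widely different sizes, as a bound in terms of $N$, $M$ and $K$ alone permits. The sweep order needs global shortest path computations, whose cost we have not counted. It remains open whether a local rule attains the same bound, whether the logarithmic factors are necessary, and whether $\Omega(NMK)$ also holds for $K$ much smaller than $\min(N,M)^2$.
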